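\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1}\hspace*{1em}}{\hfill\rule{7pt}{7pt}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{On the Limits of Bad Data Detection and the Optimal Dimension of Almost Euclidean Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the best $n\times m$ measurement matrix can perform in $\ell_1$ state estimation with bad data. For a Gaussian matrix, the almost Euclidean constant is within $O(\sqrt{m/n})$ of $\sqrt{2/\pi}$, and the correctable fraction of bad data is within $O(\sqrt{m/n})$ of $0.239\ldots$. We prove that every matrix loses this much in both quantities, for large $m$ and all $n\le m^{3/2}$. The same idea determines the dependence on $\epsilon$ in Dvoretzky's theorem for $\ell_p$, $1\le p<2$: embedding $\ell_2^m$ into $\ell_p^n$ with distortion $1+\epsilon$ requires $n=\Omega(m/\epsilon^2)$ whenever $\epsilon\ge m^{-O(1)}$. This matches Gordon's 1985 upper bound with no logarithmic loss. The range of $\epsilon$ is exact, since $o(m/\epsilon^2)$ coordinates suffice when $\epsilon$ is superpolynomially small.
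\end{abstract}

\section{Introduction}
This paper concerns the limits of measurement design for state estimation with bad data. A state $x\in\R^m$ is observed through
\begin{equation}
y=Hx+e+v,
\end{equation}
where $H$ is an $n\times m$ matrix of rank $m$, the bad data $e$ has at most $k$ nonzero entries of arbitrary size, and $v$ is a small noise. A standard estimator minimizes the $\ell_1$ norm of the residual, possibly after subtracting a vector of bounded $\ell_2$ norm \cite{CR}. Xu, Wang and Tang \cite{XWT} bound its error through two properties of the range of $H$. The first is that no $k$ coordinates carry half of the $\ell_1$ norm of a vector in the range. The second is the almost Euclidean property. The corresponding parameters are
\begin{align}
\rho(H)&=\tfrac1n\max\{k:\ \|w_K\|_1\le\|w_{\overline K}\|_1\text{ for all }w\in H\R^m,\ |K|\le k\},\\
\alpha(H)&=\min_{0\ne w\in H\R^m}\frac{\|w\|_1}{\sqrt n\,\|w\|_2}.
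\end{align}

The main contribution of \cite{XWT} is a lower bound on $\alpha(H)$ for Gaussian $H$, which tends to $\sqrt{2/\pi}$ as $m/n\to0$. In the same limit $\rho(H)$ tends to the constant of Dwork, McSherry and Talwar \cite{DMT},
\[
\rho_0=P\big(|g|>\sqrt{2\ln2}\big)=0.239\ldots,\qquad g\sim N(0,1).
\]
In both cases $O(m/\epsilon^2)$ Gaussian measurements come within $\epsilon$ of the limit; for $\rho$ see Karmalkar and Price \cite{KP}. The factor $\epsilon^{-2}$ looks like the price of random sampling, and one might hope to avoid it by designing $H$. Our first result is that no design avoids it.

Behind this question is a classical one. Let $N_p(m,\epsilon)$ be the least $n$ for which some $n\times m$ matrix satisfies
\begin{equation}\label{eq:embed}
\|x\|_2\le\|Hx\|_p\le(1+\epsilon)\|x\|_2\qquad\text{for all }x\in\R^m.
\end{equation}
For $p=1$ this is also the least number of segments whose Minkowski sum approximates the Euclidean ball within a factor $1+\epsilon$. For $1\le p<2$, Figiel, Lindenstrauss and Milman \cite{FLM} showed that $N_p$ is linear in $m$, and Gordon \cite{Gordon} proved $N_p(m,\epsilon)\le Cm/\epsilon^2$. We prove that this is the true order precisely when $\log(1/\epsilon)=O(\log m)$.

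Earlier lower bounds address other versions of the problem. In fixed dimension, Bourgain, Lindenstrauss and Milman \cite{BLM} proved $N_1(m,\epsilon)\ge c(m)\epsilon^{-2(m-1)/(m+2)}$. The exponent is sharp \cite{Mat,Siegel}, but this does not give the joint dependence on $m$ and $\epsilon$. An example of Figiel shows that a factor $\epsilon^2$ is needed for a norm built for the given $\epsilon$ (see \cite{Sch}), and \cite{PVZ} studies the dependence on $\epsilon$ for \emph{random} subspaces of $\ell_p^n$. The closest result we know is due to Li \cite{Li}, improving on \cite{LWW}: embedding the \emph{worst} $m$-dimensional subspace of $L_p$ takes $m/(\epsilon^2\operatorname{polylog}(1/\epsilon))$ coordinates when $m\gtrsim\log(1/\epsilon)$. Compared with \cite{Li}, our bound covers a smaller range of $\epsilon$, but in that range it removes the logarithms and holds for Euclidean space itself.

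A single Gaussian test vector only detects deviations of order $n^{-1/2}$. To gain the factor $\sqrt m$, we draw one Gaussian vector and then add a second one whose covariance is adapted to the Hessian of the smoothed objective at the first. Following the Hessian is an idea from the optimization of random functions \cite{Subag,MZ}, where the randomness of the instance controls the error terms. Here $H$ is arbitrary. Our main observation is that a matrix which performs too well controls these error terms by itself, because it must give nearly the same variance to almost all measurements under every covariance that we use.

Section \ref{sec:limits} proves the bounds on $\rho(H)$ and $\alpha(H)$, using an estimate that is established in Section \ref{sec:gain}. Section \ref{sec:dim} proves the lower bound on $N_p(m,\epsilon)$. Section \ref{sec:small} improves on Gordon's bound for very small $\epsilon$.

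\section{Limits of Bad Data Detection for Linear Systems}
\label{sec:limits}
Throughout, $g$ is a standard normal variable with density $\varphi$. The letters $c,C$ denote positive constants that may change from line to line. We write $|x|$ for the Euclidean norm of a vector or tensor, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the operator, Frobenius and trace norms of a matrix. The coefficients of $f$ in the orthonormal Hermite basis are $\hat f(j)$.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $m_0$ such that, for $m_0\le m\le n\le m^{3/2}$, every $n\times m$ matrix $H$ of rank $m$ satisfies
\[
\rho(H)\le\rho_0-c\sqrt{m/n},\qquad \alpha(H)\le\sqrt{2/\pi}-c\sqrt{m/n}.
\]
\end{theorem}

The proof uses two tools. Call unit vectors $a_1,\dots,a_n\in\R^m$ with weights $\mu_i\ge0$ \emph{isotropic} if $\sum_i\mu_ia_ia_i^T=I/m$. Then $\sum_i\mu_i=1$. Let $\cW$ be the set of real symmetric matrices with $\tr W=0$ and $\|W\|\le1$. For $W\in\cW$ put
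\[
\theta_i=\theta_i(W)=a_i^TWa_i,\qquad\text{so that}\quad|\theta_i|\le1,\quad\sum_i\mu_i\theta_i=0.
\]

\begin{lemma}\label{lem:var}
Let $(a_i,\mu_i)$ be isotropic, and let $Y$ be Gaussian with any mean and with covariance $\frac12I\preceq\Sigma\preceq\frac32I$. For bounded functions $f_i$,
\[
\Var\sum_i\mu_if_i(\ip{a_i}{Y})\le\frac3m\sum_i\mu_i\Var f_i(\ip{a_i}{Y}).
\]
\end{lemma}
\begin{pf}
Let $G$ be the correlation matrix of the $\ip{a_i}{Y}$, and let $R_j=(\sqrt{\mu_i\mu_l}\,G_{il}^j)_{i,l}$. Expanding in Hermite polynomials of the standardized variables, it suffices to show $\|R_j\|\le3/m$ for $j\ge1$. We have $\|R_1\|=\|\sum_i\mu_i\Sigma^{1/2}a_ia_i^T\Sigma^{1/2}/(a_i^T\Sigma a_i)\|\le3/m$. An entrywise product with a correlation matrix does not increase the operator norm.
\end{pf}

\begin{theorem}\label{thm:gain}
Let $f$ be bounded and even, with $\hat f(2)\ne0$. Let $(a_i,\mu_i)$ be isotropic, $8\le m\le n\le m^{3/2}$ and $\eta\ge m^{-1/2}$. Suppose that
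\begin{itemize}
\item[(a)] $\sum_i\mu_i\theta_i(W)^2\le\eta$ for every $W\in\cW$;
\item[(b)] $\E\sum_i\mu_if(\ip{a_i}{X})\,\theta_i(W(X))\le\eta$ for every measurable $W:\R^m\to\cW$, where $X\sim N(0,I)$.
\end{itemize}
Then $\eta\ge c_f\sqrt{m/n}$, where $c_f>0$ depends only on $f$.
\end{theorem}

Theorem \ref{thm:gain} is proved in the next section.

\medskip
\begin{pf}[Proof of Theorem \ref{thm:main}]
We treat the two bounds in parallel. Let $\epsilon$ be the larger of $m^{-1/2}$ and the gap in question, which is $\rho_0-\rho(H)$ or $\sqrt{2/\pi}-\alpha(H)$. Since $\sqrt{m/n}\ge m^{-1/4}$ and $m_0$ is large, it suffices to prove $\epsilon\ge c\sqrt{m/n}$. We may assume that $\epsilon$ is below a small absolute constant. We will verify (a) and (b) with $\eta=C\epsilon$.

Both parameters depend only on the range of $H$, so we may change basis in $\R^m$. Write the rows as $s_ia_i^T$ with $s_i\ge0$ and $|a_i|=1$.
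\begin{itemize}
\item For $\alpha$, we arrange $H^TH=(n/m)I$. Then $\mu_i=s_i^2/n$ is isotropic.
\item For $\rho$, Lewis's theorem \cite{Lewis} provides a basis in which $\mu_i=s_i/n$ is isotropic.
\end{itemize}
In the first case, every $Y\in\R^m$ satisfies
\begin{equation}\label{eq:alphahyp}
\frac1n\sum_is_i|\ip{a_i}{Y}|\ge\big(\sqrt{2/\pi}-\epsilon\big)\frac{|Y|}{\sqrt m}.
\end{equation}
In the second case, let $k=n\rho(H)\ge(\rho_0-\epsilon)n$. Averaging over $k$-subsets of $K$ gives $2\|w_K\|_1-\|w\|_1\le(|K|/k-1)_+\|w\|_1$ for every $K$ and every $w$ in the range. By Cauchy--Schwarz, any random set $K$ and any random vector $Y$ with $\max_i\E\ip{a_i}{Y}^2\le3$ satisfy
\begin{equation}\label{eq:rhohyp}
\E\sum_i\mu_i|\ip{a_i}{Y}|\,(2\cdot1_{i\in K}-1)\le C\epsilon+C\big\|(|K|/n-\rho_0)_+\big\|_{L^2}.
\end{equation}

\emph{Step 1: the variances are nearly equal.} Let $\omega(u)=\min(u^2,|u|)$, and note that $\omega(u+u')\le4\omega(u)+4\omega(u')$. Fix $W\in\cW$ and take $Y\sim N(0,I+W/2)$. The $i$-th entry of $HY$ has standard deviation $\sigma_i=s_i\sqrt{1+\theta_i/2}$. We claim that
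\begin{equation}\label{eq:flat}
\frac1n\sum_i\omega(\sigma_i-t)\le C\epsilon\quad\text{for some }t\in[0,4],
\end{equation}
and that
\begin{equation}\label{eq:weights}
\frac1n\sum_i\omega(s_i-1)\le C\epsilon,\qquad\frac1n\sum_i\omega(n\mu_i-1)\le C\epsilon.
\end{equation}

For $\alpha$, the Gaussian Poincar\'e inequality gives $\E|Y|\ge\sqrt{m-3/2}$. So \eqref{eq:alphahyp} yields $\frac1n\sum\sigma_i\ge1-C\epsilon$. Also $\frac1n\sum\sigma_i^2=1$, and hence $\frac1n\sum(\sigma_i-1)^2\le C\epsilon$. This proves \eqref{eq:flat}. Taking $W=0$ and using $\omega(s^2-1)\le9(s-1)^2$ proves \eqref{eq:weights}.

For $\rho$, define $q(\pi)$ by $P(|g|>q(\pi))=\pi$, and let $\ell(\pi)=\E|g|(2\cdot1_{|g|>q(\pi)}-1)$. Put $\lambda=\sqrt{2\ln2}$. Then $\ell(\rho_0)=4\varphi(\lambda)-2\varphi(0)=0$, $|\ell|\le1$ and $\ell'=2q$. In particular $\ell'\ge1$ on $(0,1/2]$, and $\ell(\rho_0+\xi)\ge2\lambda\xi-C\xi^2$. Given numbers $\pi_i\in[0,1]$ with average at most $\rho_0$, put $i$ in $K$ when the standardized value of $\ip{a_i}{Y}$ exceeds $q(\pi_i)$ in absolute value. Then \eqref{eq:rhohyp} gives
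\begin{equation}\label{eq:select}
\frac1n\sum_i\sigma_i\ell(\pi_i)\le C\epsilon+C\sqrt{\Var(|K|/n)}.
\end{equation}

We first show that few rows are short. Let $J=\{i:s_i\ge0.1\}$ and $\gamma=1-|J|/n$. Take $W=0$, with $\pi_i=\rho_0(1+\gamma)$ on $J$ and $\pi_i=0$ elsewhere. The left side of \eqref{eq:select} is at least $0.9\rho_0\gamma-0.1\gamma\ge0.1\gamma$. Lemma \ref{lem:var}, applied to the indicators divided by $s_i$, bounds the variance by $C/m$. Thus $\gamma\le C\epsilon$. Applying the lemma on $J$ and a trivial bound off $J$, we get
\begin{equation}\label{eq:unif}
\Var\Big(\frac1n\sum_if_i(\ip{a_i}{Y})\Big)\le C\epsilon^2\qquad\text{if }|f_i|\le1,
\end{equation}
for every Gaussian $Y$ allowed in the lemma. The right side of \eqref{eq:select} is therefore always at most $C\epsilon$.

Now let $W$ be arbitrary, and let $\chi_i$ be $\sigma_i-t$ clipped to $[-1,1]$. The sum $\sum\chi_i$ is nonnegative at $t=0$. It is negative at $t=4$, because the $\sigma_i$ have average at most $\sqrt{3/2}$ and so more than half are at most $3$. Choose $t\in[0,4]$ with $\sum\chi_i=0$. Then
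\[
\sum_i\sigma_i\chi_i=\sum_i\omega(\sigma_i-t),\qquad\sigma_i\chi_i^2\le5\,\omega(\sigma_i-t).
\]
Taking $\pi_i=\rho_0+\beta\chi_i$ in \eqref{eq:select}, with $\beta$ a small absolute constant, proves \eqref{eq:flat}. When $W=0$ the $\sigma_i=s_i$ have average $1$, so $|t-1|\le C\sqrt\epsilon$, and \eqref{eq:weights} follows.

\emph{Step 2: condition (a).} For bounded $u$ we have $|u'u|\le C\omega(u')+u^2$. So \eqref{eq:weights} gives the following exchange rule: if the $u_i$ are bounded and $\frac1n\sum u_i^2\le C\epsilon$, then
\begin{equation}\label{eq:exchange}
\frac1n\sum_i\big(|s_i-1|+|n\mu_i-1|\big)|u_i|\le C\epsilon.
\end{equation}
With $r_i=\sqrt{1+\theta_i/2}$, we have $r_i-t=(\sigma_i-t)-r_i(s_i-1)$. These numbers are bounded, so Step 1 gives $\frac1n\sum(r_i-t)^2\le C\epsilon$. Hence $\frac1n\sum(\theta_i-t')^2\le C\epsilon$ for $t'=2(t^2-1)$. By \eqref{eq:exchange} and $\sum\mu_i\theta_i=0$,
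\[
\sum_i\mu_i\theta_i^2+t'^2=\sum_i\mu_i(\theta_i-t')^2\le C\epsilon.
\]
This proves (a), and also $\frac1n\sum\theta_i^2\le C\epsilon$, uniformly in $W$. In any sum of bounded multiples of the $\theta_i$, we may therefore interchange the weights $1/n$, $s_i/n$ and $\mu_i$ at a cost $O(\epsilon)$.

\emph{Step 3: condition (b) for $\alpha$.} Draw $X\sim N(0,I)$, and given $X$ draw $Y\sim N(X,I+W(X)/2)$. Write $Z_i=\ip{a_i}{X}$ and $\theta_i=\theta_i(W(X))$. Let $\psi(z,v)=\E|z+\sqrt v\,g|$. Uniformly in $z$,
\[
\psi(z,1+\theta_i/2)=\psi(z,1)+\tfrac12\varphi(z)\theta_i+O(\theta_i^2).
\]
Two applications of the Poincar\'e inequality give $\E|Y|\ge\E\sqrt{|X|^2+m-3/2}\ge\sqrt{2m-5/2}$. Also $\E\psi(Z_i,1)=\sqrt2\sqrt{2/\pi}$ and $\frac1n\sum s_i\le1$. Taking expectations in \eqref{eq:alphahyp} and using Step 2, we obtain
\[
\E\sum_i\mu_i\varphi(Z_i)\theta_i\ge-C\epsilon.
\]
This is (b) for $f=-\varphi$, which has $\hat f(2)>0$.

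\emph{Step 4: condition (b) for $\rho$.} Use the same $X$ and $Y$. Put $q_0=\sqrt2\lambda$ and
\[
F(z,v,q)=P(|z+\sqrt v\,g|>q),\qquad L(z,v,q)=\E|z+\sqrt v\,g|\,(2\cdot1_{|z+\sqrt vg|>q}-1).
\]
For $|v-1|\le1/2$ and $|q-q_0|\le1$, the first and second derivatives of $F$ and $L$ in $(v,q)$ are bounded uniformly in $z$. When only $z$ is displayed, $(v,q)=(1,q_0)$. We have $\E F(g)=\rho_0$, $\E L(g)=0$, $L_q=2q_0F_q$, and $\kappa:=-\E F_q(g)>0$.

We shift the threshold so that the size of $K$ does not change to first order:
\[
\tau=\frac1{2\kappa}\sum_i\mu_iF_v(Z_i)\theta_i,\qquad K=\{i:|\ip{a_i}{Y}|>q_0+\tau\}.
\]
By (a), $|\tau|\le C\sqrt\epsilon$. Taylor's formula gives
\[
\E\big[|K|/n\,\big|\,X\big]=\frac1n\sum_i\Big(F(Z_i)+\tfrac12F_v(Z_i)\theta_i+\tau F_q(Z_i)\Big)+O(\epsilon).
\]
By \eqref{eq:unif} and Step 2, the three averages are $\rho_0$, $\kappa\tau$ and $-\kappa\tau$, up to $O(\epsilon)$ in $L^2$. By \eqref{eq:unif}, the conditional variance of $|K|/n$ is $O(\epsilon^2)$. So the right side of \eqref{eq:rhohyp} is $O(\epsilon)$.

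The left side is $\E\sum\mu_iL(Z_i,1+\theta_i/2,q_0+\tau)$. By Lemma \ref{lem:var}, $\sum\mu_iL_q(Z_i)=-2q_0\kappa+O(\epsilon)$ in $L^2$. Expanding in the same way, the left side equals
\[
\tfrac12\,\E\sum_i\mu_if(Z_i)\theta_i+O(\epsilon),\qquad f=L_v-2q_0F_v.
\]
This proves (b), and it remains to compute $f$. At $q=q_0$, the function $L-2q_0F$ is the Gaussian smoothing with variance $v$ of $2(|z|-q_0)_+-|z|$. The heat equation gives
\[
f(z)=\varphi(z-q_0)+\varphi(z+q_0)-\varphi(z).
\]
Since $q_0^2=4\ln2$, we find $\sqrt2\hat f(2)=\E f''(g)=\ln2/\sqrt{4\pi}\ne0$. Theorem \ref{thm:gain} now applies in both cases.
\end{pf}

\begin{corollary}
For $m_0\le m\le n\le m^{3/2}$, both $\rho_0-\sup_H\rho(H)$ and $\sqrt{2/\pi}-\sup_H\alpha(H)$ lie between $c\sqrt{m/n}$ and $C\sqrt{m/n}$.
\end{corollary}
\begin{pf}
Only the upper bounds remain. Take $H$ Gaussian. By \cite[Theorem 1.2]{KP}, if $n>Cm/\epsilon^2$, then with high probability $\ell_1$ decoding corrects every pattern of fewer than $(\rho_0-\epsilon)n$ errors. This gives the bound for $\rho$. Symmetrization and contraction give $\E\sup_{|x|=1}\big|\|Hx\|_1-n\sqrt{2/\pi}\big|\le4\sqrt{mn}$. Also $\|H\|\le\sqrt n+2\sqrt m$ with high probability. Together these give the bound for $\alpha$.
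\end{pf}

The bound on $\rho$ applies to the mixed $\ell_1$--$\ell_2$ estimator of \cite{CR,XWT} with any fixed noise budget. Suppose that $\|w_K\|_1>\|w_{\overline K}\|_1$ for some $w$ in the range, and take $x=0$, $v=0$, $e=Tw_K$. Bounded estimates have objective at least $T\|w_K\|_1-O(1)$, while the optimum is at most $T\|w_{\overline K}\|_1$. So the estimation error is unbounded as $T\to\infty$.

Some upper limit on $n$ is needed in Theorem \ref{thm:main}. For fixed $m$ and $n\to\infty$, rows drawn uniformly from the sphere give $\alpha(H)>\sqrt{2/\pi}$.

\section{Bounding the Gain of an Adapted Covariance}
\label{sec:gain}
Condition (b) bounds the trace norm of a random matrix whose Frobenius norm is at least of order $n^{-1/2}$. To prove Theorem \ref{thm:gain}, we pass to a large subspace on which the spectrum of this matrix is spread out. We then compare moments, as in the proof of the noncommutative Khintchine inequality in \cite{HM}. We need the noncommutative little Grothendieck theorem.

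\begin{theorem}[\cite{Pisier,Haagerup}]\label{thm:groth}
If $\Phi$ is a linear map from the complex $m\times m$ matrices, with the operator norm, to a Hilbert space, then there are positive semidefinite $R_1,R_2$ of trace one such that, for all $A$,
\[
\|\Phi(A)\|^2\le\|\Phi\|^2\big(\tr(R_1A^*A)+\tr(R_2AA^*)\big).
\]
\end{theorem}

\begin{pf}[Proof of Theorem \ref{thm:gain}]
Constants in this proof may depend on $f$. Since $\sum\mu_i\theta_i=0$, we may assume $\E f(g)=0$. Put
\[
M=\sum_i\mu_if(\ip{a_i}{X})\,a_ia_i^T .
\]
Apply (b) with $W(X)$ equal to half the traceless part of $\operatorname{sgn}M$. With Lemma \ref{lem:var}, this gives
\begin{equation}\label{eq:nuclear}
\E\|M\|_*\le2\eta+\E|\tr M|\le C\eta.
\end{equation}

\emph{Step 1: a first subspace.} Let $\Phi(A)=(a_i^TAa_i-\tr A/m)_i\in L^2(\mu)$. By (a), $\|\Phi(A)\|^2\le4\eta\|A\|^2$ for real symmetric $A$. Separating real and imaginary parts and symmetrizing gives $\|\Phi\|^2\le8\eta$. By Theorem \ref{thm:groth}, there is a real positive semidefinite $R$ of trace one with $\|\Phi(A)\|^2\le16\eta\tr(RA^2)$ for real symmetric $A$.

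Let $V_1$ be spanned by the eigenvectors of $R$ with eigenvalue at most $2/m$. Then $\dim V_1\ge m/2$, and
\begin{equation}\label{eq:middle}
\sum_i\mu_i(a_i^TAa_i)^2\le\frac{32\eta}{m}\|A\|_F^2\qquad\text{for all traceless }A\in V_1\otimes V_1.
\end{equation}

\emph{Step 2: a second subspace.} For $V\subseteq V_1$, let $P_V$ be the orthogonal projection onto $V$, and put
\[
u_i=P_Va_i,\qquad T=\sum_i\mu_iu_i^{\otimes4},\qquad S(V)=|T|^2=\sum_{i,l}\mu_i\mu_l\ip{u_i}{u_l}^4.
\]
Keeping the diagonal terms and using $\sum\mu_i|u_i|^2=\dim V/m$, we get
\begin{equation}\label{eq:Slower}
S(V)\ge\frac1n\Big(\sum_i\mu_i|u_i|^4\Big)^2\ge\frac1n\Big(\frac{\dim V}{m}\Big)^4.
\end{equation}
By compactness, choose $V\subseteq V_1$ to maximize
\[
\min\{1/S(V),\,2^{12}n\}+2^{14}n\dim V/m,
\]
and write $S=S(V)$. Comparison with $V_1$ shows that $\dim V\ge m/4$. Thus $S\ge1/(256n)$.

Let $\xi\in V$ be a unit vector and $V'=V\cap\xi^\perp$. Then $\dim V'\ge m/8$, so by \eqref{eq:Slower} both $1/S$ and $1/S(V')$ are at most $2^{12}n$. Maximality gives $1/S(V')-1/S\le2^{14}n/m$. Therefore
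\[
|T(\xi,\cdot,\cdot,\cdot)|^2\le S-S(V')\le2^{14}nS^2/m.
\]
The left side is $\xi^TB\xi$ for the positive semidefinite matrix $B_{ab}=\sum_{c,d,e}T_{acde}T_{bcde}$, which has trace $S$. Hence
\begin{equation}\label{eq:B}
\tr B^2\le CnS^3/m.
\end{equation}

Let $\mathcal T$ denote $T$ viewed as an operator on $V\otimes V$. Its quadratic form is $\sum\mu_i(a_i^TAa_i)^2$, which lies between $0$ and $\|A\|_F^2/m$. By \eqref{eq:middle}, all its eigenvalues but one are at most $32\eta/m$. Since $\tr\mathcal T^2=S$,
\begin{equation}\label{eq:T4}
\tr\mathcal T^4\le C\eta^2S/m^2+m^{-4}.
\end{equation}

\emph{Step 3: a fourth moment.} Consider the random matrix
\[
Q=\sum_i\mu_i\big(\ip{u_i}{X}^2-|u_i|^2\big)u_iu_i^T,\qquad Q_{ab}=\sum_{c,d}T_{abcd}(X_cX_d-\delta_{cd}).
\]
By Wick's formula, $\E\tr Q^4$ is a sum of $60$ contractions of four copies of the symmetric tensor $T$. Each follows a loopless $4$-regular multigraph on four vertices that contains a $4$-cycle. Opposite edges of such a graph have equal multiplicity, so up to order the three multiplicities are $(3,1,0)$, $(2,2,0)$ or $(2,1,1)$.

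The first type gives $\tr B^2$ and the second gives $\tr\mathcal T^4$. In the third, contracting the double edges leaves the inner product of $\mathcal T^2$ with a copy of itself whose four indices are permuted. This is at most $\tr\mathcal T^4$ in absolute value. By \eqref{eq:B} and \eqref{eq:T4},
\begin{equation}\label{eq:Q4}
\E\tr Q^4\le C\big(nS^3/m+\eta^2S/m^2+m^{-4}\big).
\end{equation}

\emph{Step 4: comparison of moments.} Let $M_V=P_V\,\E[M\mid P_VX]\,P_V$. By \eqref{eq:nuclear}, $\E\|M_V\|_*\le C\eta$. The conditional expectations of the $j$-th normalized Hermite polynomials of $\ip{a_i}{X}$ and $\ip{a_l}{X}$ have inner product $\ip{u_i}{u_l}^j$, and different degrees remain orthogonal. As $f$ is even and centered,
\[
\E\|M_V\|_F^2=\sum_{j\ge2}\hat f(j)^2\sum_{i,l}\mu_i\mu_l\ip{u_i}{u_l}^{j+2}\le CS,\qquad\E\tr(M_VQ)=\sqrt2\hat f(2)S.
\]
H\"older's inequality for traces gives
\[
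|\E\tr(M_VQ)|^4\le\big(\E\tr|M_V|^{4/3}\big)^3\,\E\tr Q^4\le(\E\|M_V\|_*)^2\;\E\|M_V\|_F^2\;\E\tr Q^4 .
\]
So $S^3\le C\eta^2\,\E\tr Q^4$. Insert \eqref{eq:Q4}, divide by $S^3$, and use $S\ge1/(256n)$:
\[
1\le C\Big(\frac{\eta^2n}{m}+\frac{\eta^4n^2}{m^2}+\frac{\eta^2n^3}{m^4}\Big).
\]
The last term is at most the first, because $n^2\le m^3$. Hence $\eta^2n/m\ge c$.
\end{pf}

\section{Evaluating the Dimension of Almost Euclidean Subspaces}
\label{sec:dim}
Condition \eqref{eq:embed} is two-sided, but it says nothing about $\|Hx\|_2$, so it does not give a lower bound on $\alpha(H)$ directly. We use its two sides to control Taylor expansions of any fixed order. This lets us reach every polynomially small $\epsilon$.

\begin{theorem}\label{thm:dim}
For $1\le p<2$ and $A\ge1$ there is $c=c(p,A)>0$ such that
\[
N_p(m,\epsilon)\ge c\,\frac{m}{\epsilon^2}\qquad\text{for all }m\ge2,\quad m^{-A}\le\epsilon\le1.
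\]
\end{theorem}

\begin{pf}
Constants in this proof depend on $p$ and $A$. Since $N_p(m,\epsilon)\ge m$, we may assume that $\epsilon$ is small, and hence that $m$ is large.

Let $H$ satisfy \eqref{eq:embed}. Then $\|Hx\|_p^p$ is a multiple of $\int|\ip{a}{x}|^pd\mu(a)$, where $\mu=\sum_{i\le n}\mu_i\delta_{a_i}$ is a probability measure on the unit sphere. Let $\sigma$ be the uniform probability measure on the sphere, and put $\nu=\mu-\sigma$. Averaging $\int|\ip ax|^pd\mu$ over rotations of $x$ gives $\int|\ip ax|^pd\sigma\le(|x|^2/m)^{p/2}$. So \eqref{eq:embed} implies
\begin{equation}\label{eq:nu}
\Big|\int|\ip ax|^p\,d\nu\Big|\le3\epsilon\,(|x|^2/m)^{p/2}\qquad\text{for all }x.
\end{equation}

Let $\psi(z,v)=\E|z+\sqrt v\,g|^p$. It is a constant multiple of $\int_0^\infty(1-e^{-vs^2/2}\cos sz)s^{-1-p}ds$. Therefore
\begin{equation}\label{eq:psi}
|\partial_v^j\psi(z,v)|\le|\partial_v^j\psi(0,v)|=C_jv^{p/2-j}\qquad(j\ge1).
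\end{equation}
Put $f(z)=\partial_v\psi(z,1)$. This function is bounded, and $f(0)>0$.

For an orthogonal projection $P$ of rank $r\ge\sqrt m$, define
\[
\theta(a)=\frac mr|Pa|^2-1\ge-1.
\]
For $0\le t\le1/2$, the matrix $\Sigma=(1-t)I+t(m/r)P$ has trace $m$, and $a^T\Sigma a=1+t\theta(a)$. Averaging \eqref{eq:nu} over $N(x,\Sigma)$ gives
\begin{equation}\label{eq:smooth}
\Big|\int\psi(\ip ax,1+t\theta)\,d\nu\Big|\le3\epsilon_x,\qquad\epsilon_x:=\epsilon\,(1+|x|^2/m).
\end{equation}

\emph{Step 1: $\theta$ is concentrated under $\mu$.} Fix an even integer $D\ge4A$. If $X\sim N(0,I)$, then $\theta(X/|X|)$ is the conditional expectation of $|PX|^2/r-1$ given $X/|X|$. By Jensen's inequality,
\begin{equation}\label{eq:sigmamom}
\int\theta^Dd\sigma\le Cr^{-D/2}\le C\epsilon.
\end{equation}
Take $x=0$ in \eqref{eq:smooth}, where the integrand is a multiple of $(1+t\theta)^{p/2}$. Its $D$-th forward difference at $t=0$, with step $1/(2D)$, is a nonzero constant times
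\[
\Delta(\theta)=\theta^D\,\E(1+\tau\theta)^{p/2-D}.
\]
Here $\tau$ is a sum of $D$ independent uniform variables on $[0,1/(2D)]$, and the constant is nonzero because $p/2$ is not an integer. Thus $|\int\Delta\,d\nu|\le C\epsilon$. Since $1/2\le1+\tau\theta\le1+|\theta|$, we have $c\min(\theta^D,|\theta|^{p/2})\le\Delta\le C\theta^D$. With \eqref{eq:sigmamom}, this gives
\begin{equation}\label{eq:conc}
\int_{\theta\le1}\theta^D\,d(\mu+\sigma)+\int_{\theta>1}\theta^{p/2}\,d(\mu+\sigma)\le C\epsilon.
\end{equation}

\emph{Step 2: the linear term in $t$.} Fix $x$ and let
\[
h(t)=\int_{\theta\le1}\big[\psi(\ip ax,1+t\theta)-\psi(\ip ax,1)\big]d\nu.
\]
On $\{\theta>1\}$ the integrand is $O(\theta^{p/2})$ by \eqref{eq:psi}. So \eqref{eq:smooth} and \eqref{eq:conc} give $|h(t)|\le C\epsilon_x$ on $[0,1/2]$. By \eqref{eq:psi} and \eqref{eq:conc}, $h$ is within $C\epsilon$ of its Taylor polynomial of degree $D-1$ on this interval. The coefficients of a polynomial of fixed degree are bounded by a constant times its maximum on $[0,1/2]$. The linear coefficient gives
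\begin{equation}\label{eq:linear}
\Big|\int_{\theta\le1}f(\ip ax)\,\theta\,d\nu\Big|\le C\epsilon_x.
\end{equation}

\emph{Step 3: removing the truncation.} We have $\int\theta\,d\sigma=0$ and $\int_{\theta>1}\theta\,d\sigma\le C\epsilon$. So \eqref{eq:linear} at $x=0$ gives
\begin{equation}\label{eq:mean}
\Big|\int_{\theta\le1}\theta\,d\mu\Big|\le C\epsilon.
\end{equation}
Let $\Gamma=\int aa^Td\mu$, so that $\tr\Gamma=1$ and $\int\theta\,d\mu=(m/r)\tr(\Gamma P)-1$. Let $V$ be spanned by eigenvectors for the $r_0=\lfloor m/2\rfloor$ smallest eigenvalues of $\Gamma$. Taking $P=P_V$ in \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:traceV}
\tr(\Gamma P_V)\ge(1-C\epsilon)r_0/m\ge1/4.
\end{equation}
The other eigenvalues thus have average at most $(1+C\epsilon)/m$, and so $\Gamma\preceq(1+C\epsilon)I/m$ on $V$.

If the range of $P$ lies in $V$, it follows that $\int\theta\,d\mu\le C\epsilon$. Then \eqref{eq:mean} gives $\int_{\theta>1}\theta\,d\mu\le C\epsilon$. For such $P$, \eqref{eq:linear} therefore holds without the restriction $\theta\le1$. In other words,
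\begin{equation}\label{eq:traces}
|\tr(M(x)P)|\le C\epsilon_x\frac rm,\qquad M(x):=\int f(\ip ax)\,P_V\Big(aa^T-\frac Im\Big)P_V\,d\nu.
\end{equation}

\emph{Step 4: an upper bound on $\|M(x)\|_F$.} Take $r=\lceil\sqrt m\rceil$, so that $r_0\ge3r$. By \eqref{eq:traces}, any $r$ eigenvalues of $M(x)$ on $V$ have average in $[-b,b]$, where $b=C\epsilon_x/m$. Hence all eigenvalues other than the $r$ largest and the $r$ smallest lie in $[-b,b]$. The $r$ largest are at least $-b$ and sum to at most $rb$, so their absolute values sum to at most $3rb$. The same holds for the $r$ smallest. Thus, for every $x$,
\begin{equation}\label{eq:frob}
\|M(x)\|_F^2\le mb^2+18r^2b^2\le C\epsilon_x^2/m.
\end{equation}

\emph{Step 5: the contribution of the atoms.} We finish by keeping the diagonal of a nonnegative kernel, as is usual in $L^2$ discrepancy bounds; compare \cite{BLM}. For $X\sim N(0,I)$, a function $\phi$ with $\E\phi(g)^2<\infty$, and a bounded scalar or matrix function $U$,
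\begin{equation}\label{eq:parseval}
\E\Big|\int\phi(\ip aX)U(a)\,d\nu\Big|^2=\sum_j\hat\phi(j)^2\,\Big|\int a^{\otimes j}\otimes U(a)\,d\nu\Big|^2 .
\end{equation}
For even $j$, the coefficient $\hat\phi(j)$ is a nonzero multiple of the derivative of order $j/2$ of $\E\phi(\sqrt s\,g)$ at $s=1$. For $\phi=|z|^p$ and $\phi=f$, this function of $s$ is a multiple of $s^{p/2}$ and of $(1+s)^{p/2-1}$, respectively. So none of their even coefficients vanishes.

Fix $j=D+2$. Applying \eqref{eq:parseval} to \eqref{eq:nu} and to \eqref{eq:frob} gives
\[
\Big|\int a^{\otimes j}d\nu\Big|\le C\epsilon,\qquad\Big|\int a^{\otimes j}\otimes\Big((P_Va)^{\otimes2}-\frac{P_V}{m}\Big)d\nu\Big|\le\frac{C\epsilon}{\sqrt m}.
\]
Moreover $\|P_V/m\|_F\le m^{-1/2}$, and
\[
\Big|\int a^{\otimes j}\otimes(P_Va)^{\otimes2}d\sigma\Big|^2\le\iint\ip{a}{a'}^j\,d\sigma\,d\sigma\le Cm^{-j/2}\le\frac{C\epsilon^2}{m}.
\]
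By the triangle inequality,
\[
\frac{C\epsilon^2}{m}\ge\Big|\int a^{\otimes j}\otimes(P_Va)^{\otimes2}d\mu\Big|^2=\sum_{i,l}\mu_i\mu_l\ip{a_i}{a_l}^j\ip{P_Va_i}{P_Va_l}^2.
\]
Every term is nonnegative. By Cauchy--Schwarz and \eqref{eq:traceV}, the diagonal terms sum to
\[
\sum_i\mu_i^2|P_Va_i|^4\ge\frac{(\tr\Gamma P_V)^2}{n}\ge\frac1{16n}.
\]
Hence $n\ge cm/\epsilon^2$.
\end{pf}

Since $\ell_2^m$ is isometric to a subspace of $L_p$, Theorem \ref{thm:dim} also gives the lower bound $cm/\epsilon^2$, in the same range, for the subspace embedding problem of \cite{LWW,Li}.

\section{Improving on Gaussian Matrices at Very Small Distortion}
\label{sec:small}
We now show that the condition $\epsilon\ge m^{-A}$ cannot be dropped. We sample the rows at random and reweight them so that polynomials of low degree are integrated exactly. This is the method of control variates \cite{PS}, applied uniformly in $x$.

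\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that, for $1\le p<2$ and integers $m,d\ge2$,
\[
N_p(m,\epsilon)\le C\,\frac{\log d}{d}\cdot\frac m{\epsilon^2}\qquad\text{whenever }0<\epsilon\le m^{-7d}.
\]
\end{theorem}

\begin{pf}
We use a standard chaining bound. Let $a_1,\dots,a_n$ be i.i.d., and let $h_x$, $x\in S^{m-1}$, be centered functions. Suppose that $\|h_x\|_{L^2}\le\beta L$ with $\beta\le1$, that $\|h_x\|_\infty\le B$, and that $x\mapsto h_x$ is $L$-Lipschitz into $L^2$ and $B$-Lipschitz into $L^\infty$. Bernstein's inequality and chaining with two metrics \cite[Theorem 3.5]{Dirksen} give
\begin{equation}\label{eq:chain}
\E\sup_x\Big|\frac1n\sum_ih_x(a_i)\Big|\le C\Big(L\beta\sqrt{\frac{m\log(e/\beta)}{n}}+\frac{Bm}{n}\Big).
\end{equation}

Let the $a_i$ be uniform on the sphere of radius $\sqrt m$, and put $f_x(a)=|\ip ax|^p$. The mean $\bar f$ of $f_x$ does not depend on $x$ and is at least an absolute constant. Let $\phi=(\phi_1,\dots,\phi_D)$, with $\phi_1=1$, be an orthonormal basis of the polynomials of degree at most $d$ on this sphere. Then $\max(m,d)\le D\le m^{2d}$, and $|\phi(a)|^2=D$ by rotation invariance.

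Let $h_x$ be $f_x$ minus its projection onto these polynomials. The gradient of $f_x$ is bounded in $L^2$, and harmonics of degree $j\ge2$ have Laplace eigenvalue $j(j+m-2)/m\ge j$. So $\|h_x\|_{L^2}\le C/\sqrt d$. The map $x\mapsto f_x$ is $C$-Lipschitz into $L^2$ and $Cm$-Lipschitz into $L^\infty$, and the projection has norm $\sqrt D$ from $L^2$ to $L^\infty$. Thus \eqref{eq:chain} applies to $h_x$ with $L=C$, $\beta=d^{-1/2}$, $B=CD$. It also applies to each centered family $\phi_jh_x$ with $L=C\sqrt D$, $\beta=1$, $B=CD^{3/2}$.

Suppose $n\ge16D^6$, and let $G=\frac1n\sum\phi(a_i)\phi(a_i)^T$. Then $\E\|G-I\|_F^2\le D^2/n$. By Markov's inequality, some sample satisfies $\|G-I\|_F\le2D/\sqrt n$ and, for all $x$,
\[
\Big|\frac1n\sum_ih_x(a_i)\Big|\le C\sqrt{\frac{m\log d}{dn}},\qquad\sum_j\Big|\frac1n\sum_i\phi_j(a_i)h_x(a_i)\Big|\le CD^{3/2}\sqrt{\frac mn}.
\]
Let $e_1$ be the first coordinate vector of $\R^D$, and put $\zeta=G^{-1}e_1-e_1$, so that $|\zeta|\le4D/\sqrt n$. The weights $\mu_i=(1+\ip{\zeta}{\phi(a_i)})/n$ are nonnegative and satisfy $\sum\mu_i\phi(a_i)=e_1$. They integrate our polynomials exactly, so
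\[
\Big|\sum_i\mu_if_x(a_i)-\bar f\Big|=\Big|\sum_i\mu_ih_x(a_i)\Big|\le C\sqrt{\frac{m\log d}{dn}}+\frac{CD^{5/2}}{\sqrt n}\sqrt{\frac mn}\le C\sqrt{\frac{m\log d}{dn}}.
\]
Take $n=\lceil C_1m\epsilon^{-2}(\log d)/d\rceil$ with $C_1$ large. Then $\epsilon\le m^{-7d}$ ensures $n\ge16D^6$, and the error is at most $\epsilon\bar f/3$. A multiple of the matrix with rows $\mu_i^{1/p}a_i^T$ satisfies \eqref{eq:embed}.
\end{pf}

Combining Theorems \ref{thm:dim} and \ref{thm:small} with Gordon's bound gives the following.

\begin{corollary}
Fix $1\le p<2$. Along any sequence of pairs with $m\ge2$ and $0<\epsilon\le1$, we have $N_p(m,\epsilon)=\Theta(m/\epsilon^2)$ if and only if $\log(1/\epsilon)/\log m$ stays bounded.
\end{corollary}

\section{Conclusion}
We have shown that, for large $m$ and $n\le m^{3/2}$, every measurement matrix falls short of the Gaussian limits $\rho_0$ and $\sqrt{2/\pi}$ by order $\sqrt{m/n}$. We have also shown that Gordon's bound $m/\epsilon^2$ for Euclidean subspaces of $\ell_p$, $1\le p<2$, is optimal exactly when $1/\epsilon$ is at most polynomial in $m$. Our arguments do not identify the best constants in front of $\sqrt{m/n}$, or whether Gaussian matrices attain them. They also leave open the order of $N_p(m,\epsilon)$ when $m$ grows and $\epsilon$ is superpolynomially small.

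\end{document}
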